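# On the price of remote contiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kleijn's remote contiguity gives posterior rates of convergence when combined with a Bayesian test, and it turns enlarged credible sets into confidence sets. We determine the best rates and the smallest sets that these two theorems can deliver, over all priors on the model and all auxiliary choices. We treat i.i.d. data from any closed, convex family of densities that are uniformly bounded away from zero and infinity, with any continuous seminorm as loss. Let $\epsilon_n$ be the global entropy rate of the model and $\omega$ the modulus of continuity of the loss. If the hypotheses are to hold at every point of the model, the smallest diameter of the confidence sets is of order $\omega(\epsilon_n)$. The same is true of the fastest posterior rate, when the model is compact and satisfies the Yang–Barron richness condition. For Lipschitz densities this means $n^{-2/9}$ in supremum norm and $n^{-1/3}$ for the distribution function. For Gaussian data on a hyperrectangle, with the hypotheses imposed uniformly, we find the exact constant: the shortest interval for one coordinate has length asymptotic to $2\sqrt{2I_n/n}$, where $I_n$ is the Shannon capacity of the whole model.

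## 1 Introduction

In this paper we ask how much can be proved with remote contiguity, the condition by which Kleijn [12] passes from Bayesian to frequentist limits. His theorems leave a great deal to the user. The prior may change with the sample size and may be localised on arbitrary sets. Tests need only be powerful on average, and the rate of remote contiguity may be arbitrarily slow. One may therefore hope that good choices reach what the classical theory [8] does not, such as optimal confidence bands or root-$n$ inference on a functional.

For convex models with bounded likelihood ratios and priors on the model, we show that no choice improves on the classical order of the confidence sets (theorem 4.2). If the model is also compact and rich, no choice improves on the classical rate either (theorem 4.1). The main tool is a bound, valid for every prior on the model, on the change in local posterior odds when the true density is perturbed.

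The rest of this section recalls the two theorems and discusses earlier work. Section 2 contains the bound on posterior odds, section 3 derives what remote contiguity requires of a prior, and section 4 states the main results. Conclusions are drawn in section 5. Conventions are in appendix A, examples in appendix B and proofs in appendix C.

### 1.1 Sufficient conditions and their reach

Let $X=(X_1,\dots,X_n)$ be i.i.d. with density $p$ in a model $\mathscr P$, and write $P^n$ for its law. For a prior $\Pi_n$ and a set $B$ of positive prior mass, put $P_n^{\Pi_n|B}=\int Q^n\,d\Pi_n(q|B)$. *Remote contiguity* $Q_n\lhd\rho_n^{-1}P_n$ means that $P_n\phi_n=o(\rho_n)$ implies $Q_n\phi_n\to0$, for all measurable $\phi_n$ with values in $[0,1]$. Both theorems rest on the condition
$$
\Pi_n(B_n)\ge b_n,\qquad 0<a_n=o(b_n),\qquad P^n\lhd b_na_n^{-1}P_n^{\Pi_n|B_n}.\tag{1}
$$

**Theorem 1.1** (Kleijn [12], theorems 4.4 and 4.12).

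*(a) If (1) holds and there are tests $\phi_n$ with*
$$
\int_{B_n}Q^n\phi_n\,d\Pi_n(q)+\int_{V_n}Q^n(1-\phi_n)\,d\Pi_n(q)=o(a_n),\tag{2}
$$
*then $\Pi_n(V_n|X)\to0$ in $P^n$-probability.*

*(b) Let sets $B_n(q)\ni q$ be given for $q\in\mathscr P$, and let credible sets $D_n$ and their enlargements $C_n$ satisfy*
$$
\sup_x\Pi_n(D_n(x)^c|x)=o(a_n),\qquad C_n(x)=\{q:B_n(q)\cap D_n(x)\ne\varnothing\}.\tag{3}
$$
*If (1) holds with $B_n=B_n(p)$, then $P^n(p\in C_n(X))\to1$.*

Part (b) is proposed in [12] as a non-parametric extension of the inferential content of the Bernstein–von Mises theorem. The following example shows that the two can lie far apart.

**Example 1.2.** Let $p$ equal $1+t$ on $[0,\frac14)$ and $1-t$ on $[\frac14,\frac12)$, where $|t|\le\frac12$. On $[\frac12,1]$, let $p$ be any 1-Lipschitz function with average one. The likelihood factorises. So under a product prior with $t$ uniform, the posterior for $t$ is that of a binomial problem, and it converges at rate $n^{-1/2}$. Yet theorems 4.1 and 4.2 show that for *no* sequence of priors on this model does theorem 1.1 give, at all $p$, a rate for $t$ or an interval length of smaller order than $n^{-1/3}$. ∎

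The closest earlier result is theorem 2.1 of Hoffmann, Rousseau and Schmidt-Hieber [10] (see also [7]). It bounds from below the *expected* posterior mass outside a ball, in terms of the modulus of continuity of Donoho and Liu [6]. Those authors deduce that the method of [8], which produces exponentially small posterior tails, is inadequate for losses such as the supremum norm. Giné and Nickl [9] had obtained suboptimal supremum-norm rates from tests, and Yoo, Rivoirard and Rousseau [19] show that the required exponentially powerful tests do not exist.

These results do not settle the reach of theorem 1.1. Part (a) does not force exponentially small tails, because $a_n/b_n$ may tend to zero arbitrarily slowly. For part (b), a lower bound on expected tail mass may be due to rare samples, so it does not bound the size of a typical credible set. We use the change of measure of [10] in one step of the proof of theorem 4.1. The new ingredients are a tail bound that holds in probability and an argument that excludes slow remote contiguity.

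## 2 Posterior odds and asymptotic tests

Except in section 4.3 and example B.4, we make the following assumptions.

**Standing assumptions.** The model $\mathscr P$ is a closed, convex subset of $L^2(\mu)$, for a probability measure $\mu$. It consists of probability densities with $\kappa^{-1}\le p\le\kappa$. The loss $d(p,q)$ is a seminorm of $p-q$, continuous on $\mathscr P\times\mathscr P$ and not identically zero. Priors are Borel probability measures on $\mathscr P$.

The $L^2(\mu)$-distance $\|p-q\|$ is equivalent to the Hellinger distance on $\mathscr P$. Define
$$
S(p,r)=\{q\in\mathscr P:\|q-p\|\le r\},\qquad V(p,w)=\{q\in\mathscr P:d(q,p)>w\},
$$
$$
\omega(\epsilon)=\sup\{d(p,q):p,q\in\mathscr P,\ \|p-q\|\le\epsilon\}.
$$
Let $M(\epsilon)\le\infty$ be the largest number of points of $\mathscr P$ at mutual distances greater than $\epsilon$. The *global entropy rate* and its exponent are
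$$
\epsilon_n=\sup\{\epsilon>0:\log M(\epsilon)\ge n\epsilon^2\},\qquad k_n=n\epsilon_n^2 .
$$
Then $k_n\to\infty$. Moreover $\log M(\epsilon)\ge k_n$ for $\epsilon<\epsilon_n$, and $\log M(\epsilon)\le k_n$ for $\epsilon>\epsilon_n$.

Write $q^n(x)=\prod_iq(x_i)$, and $m_\nu=\int q^n\,d\nu(q)$ for a finite measure $\nu$. When $\nu$ is the unnormalised restriction of the prior to a set $G$ we write $m_G$, and $m=m_{\mathscr P}$. Thus $\Pi(G|x)=m_G(x)/m(x)$.

### 2.1 Tests with nearly optimal exponents

We need a version of the tests of Le Cam [13] and Birgé [2] that loses almost nothing in the exponent. Let $\mathrm{KL}(p,q)=P\log(p/q)$.

**Lemma 2.1.** *For $0<\zeta<1$ there is a constant $C_\zeta$ such that, for all $n$ and $p\in\mathscr P$, some event $A_p$ satisfies $P^n(A_p)\ge1-e^{-k_n}$ and*
$$
Q^n(A_p)\le\exp\bigl(-(1-\zeta)\,n\,\mathrm{KL}(p,q)+C_\zeta k_n\bigr)\quad\text{for all }q\in\mathscr P .
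$$

### 2.2 Changing the true density

If $n\|p-p'\|^2$ is large, a change of measure says little about what is typical under $P'^n$, given what is typical under $P^n$. Posterior odds, however, are ratios of mixtures of products, and this makes them regular.

**Lemma 2.2.** *For $p,p'\in\mathscr P$ there is a coupling of $X\sim P^n$ and $X'\sim P'^n$ with the following property. If $r\ge\|p-p'\|$ and $\nu,\nu'$ are non-zero finite measures on $S(p,r)$, then*
$$
E\Bigl|\log\frac{m_\nu}{m_{\nu'}}(X)-\log\frac{m_\nu}{m_{\nu'}}(X')\Bigr|\le C\,n\,r\,\|p-p'\| ,
$$
*where $C$ depends only on $\kappa$.*

It follows that a posterior with very light tails cannot resolve nearby densities.

**Proposition 2.3.** *Given $c_0>0$ and $K\ge0$, there is $\eta>0$ such that the following holds for all large $n$, for every prior, every $w>0$ and every $\alpha=e^{-L}$ with $L\ge c_0k_n$. Suppose that*
$$
P^n\bigl(m\ge\alpha e^{-Kk_n}p^n\ \text{ and }\ \Pi(V(p,w)|X)\le\alpha\bigr)\ge0.9,\tag{4}
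$$
*and that (4) also holds with $p'$ in place of $p$. If $\|p-p'\|\le\eta\sqrt{L/n}$, then $d(p,p')\le2w$.*

## 3 What remote contiguity requires

### 3.1 Certifiable rates and diameters

**Definition 3.1.** Let $(w_n)$ be a positive sequence.

- It is a *certifiable rate* if there are priors $\Pi_n$ such that, for every fixed $p\in\mathscr P$, conditions (1) and (2) hold with $V_n=V(p,w_n)$. The sets $B_n$, the tests and the numbers $a_n,b_n$ may all depend on $p$.
- It is a *certifiable diameter* if there are priors $\Pi_n$, numbers $a_n$ and sets $B_n(q)\ni q$, $D_n$, $C_n$ as in (3) such that, for every fixed $p\in\mathscr P$, condition (1) holds with $B_n=B_n(p)$ and $P^n(\operatorname{diam}_dC_n\le w_n)\to1$. The numbers $b_n$ may depend on $p$.

No uniformity in $p$ is required. In the second case $a_n$ cannot depend on $p$, since it fixes the credible level.

### 3.2 Necessary conditions

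**Lemma 3.2.** *If (1) holds and $0<\alpha_n=o(a_n)$, then $P^n\bigl(m_{B_n}>\alpha_n(p^n+m)\bigr)\to1$.*

Baire's theorem makes such pointwise statements uniform on a ball.

**Lemma 3.3.**

*(a) Let $(w_n)$ be a certifiable diameter, and let $0<\alpha_n=o(a_n)$ bound the supremum in (3). Then there is a ball $S(p_0,\rho)$, $\rho>0$, such that for all large $n$, (4) holds at each of its points with $\Pi=\Pi_n$, $K=0$, $\alpha=\alpha_n$ and $w=w_n$.*

*(b) Let $(w_n)$ be a certifiable rate and let $\gamma>0$. Then there is a ball $S(p_0,\rho)$, $\rho>0$, such that for all large $n$, each of its points $p$ admits a Borel set $B$ and a number $\alpha>0$ with*
$$
P^n(m_B>\alpha p^n)\ge1-\gamma,\qquad\int\min\bigl(m_B,\,m_{V(p,2w_n)}\bigr)\,d\mu^n\le\gamma\alpha.\tag{5}
$$

The next statement is a strong converse of the kind familiar from universal coding [14]. It shows that exponentially high credible levels are unavoidable in theorem 1.1(b).

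**Proposition 3.4.** *If (1) holds at every $p\in\mathscr P$, with sets $B_n(p)\ni p$ and one sequence $(a_n)$, then $\liminf_nk_n^{-1}\log(1/a_n)>0$.*

## 4 Lower bounds

### 4.1 Rates of posterior concentration

Following Yang and Barron [18], call a compact model *rich* if there is $\sigma>1$ such that
$$
\log M(\epsilon/\sigma)\ge2\log M(\epsilon)\quad\text{for all small }\epsilon .
$$
This holds whenever $\log M(\epsilon)\asymp\epsilon^{-s}\log^u(1/\epsilon)$ with $s>0$.

**Theorem 4.1.** *Under the standing assumptions, let $\mathscr P$ be compact and rich. Then every certifiable rate satisfies*
$$
\liminf_{n\to\infty}\frac{w_n}{\omega(\epsilon_n)}>0,
$$
*and a constant multiple of $\omega(\epsilon_n)$ is a certifiable rate.*

The upper bound is classical: one obtains the Hellinger rate $\epsilon_n$ from a prior on a net and converts it by $\omega$. The theorem says that this cannot be bettered.

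The reason is as follows. A faster rate would force remote contiguity to hold, in effect, at a rate $e^{-o(k_n)}$. A draw from a localised posterior would then be nearly unbiased in any given direction, with probability at least $e^{-o(k_n)}$. Averaging draws from $J$ independent samples would reduce the error by a factor $\sqrt J$. In a rich model, multiplying the sample size by $J$ cannot gain that much.

Theorem 4.1 also covers proofs by Le Cam's inequality ([12], inequality (8)). If the right-hand side of that inequality tends to zero, then (1) and (2) hold with $a_n/b_n$ tending to zero slowly enough.

### 4.2 Confidence sets from credible sets

**Theorem 4.2.** *Under the standing assumptions, every certifiable diameter satisfies*
$$
\liminf_{n\to\infty}\frac{w_n}{\omega(\epsilon_n)}>0,
$$
*and a constant multiple of $\omega(\epsilon_n)$ is a certifiable diameter.*

Neither compactness nor richness is needed here. In finite-dimensional models the bound is $\sqrt{\log n/n}$. In non-compact models $\epsilon_n$ stays away from zero, so no certifiable diameter tends to zero.

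One might try to keep a prior mass condition like that of corollary 4.13 in [12], and justify a lower level or a smaller enlargement by some other proof. For uniform coverage this is impossible too, even at the most favourable prior. Let $\mathscr G_n(K)$ be the class of priors with $\Pi(S(p,2\epsilon_n))\ge e^{-Kk_n}$ for all $p\in\mathscr P$.

**Proposition 4.3.** *Under the standing assumptions, fix $K\ge1$, numbers $0<\alpha_n\le\frac12$ and Borel sets $B_n(p)\ni p$. Suppose that $\inf_pP^n(p\in C_n)\to1$ for all priors $\Pi_n\in\mathscr G_n(K+1)$ and all credible sets of posterior mass at least $1-\alpha_n$. Take any priors $\Pi_n\in\mathscr G_n(K)$ and any such credible sets. If $\inf_pP^n(\operatorname{diam}_dC_n\le w_n)\to1$, then $\liminf_nw_n/\omega(\epsilon_n)>0$.*

### 4.3 The exact constant for Gaussian data

Observe $X_j=\theta_j+n^{-1/2}Z_j$, $j\ge1$, with independent standard normal $Z_j$. The parameter lies in $\Theta=\prod_j[-\tau_j,\tau_j]$, where $\tau_1>0$ and $\sum_j\tau_j^2<\infty$. The loss is $d(\theta,\theta')=|\theta_1-\theta_1'|$.

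Let $\operatorname{cap}(s)$ be the largest mutual information between $T$ and $T+Z_1$, over random variables $T$ independent of $Z_1$ with $|T|\le s$. The capacity of the model is
$$
I_n=\sum_j\operatorname{cap}(\sqrt n\,\tau_j).
$$
Call a diameter *uniformly certifiable* if the requirements of definition 3.1 hold, for this experiment, along every sequence of true parameters in $\Theta$.

**Theorem 4.4.** *Every uniformly certifiable diameter satisfies*
$$
\liminf_{n\to\infty}\frac{w_n}{\sqrt{2I_n/n}}\ge2,
$$
*and $(2+\zeta)\sqrt{2I_n/n}$ is uniformly certifiable for every $\zeta>0$.*

If exactly $D$ of the $\tau_j$ are non-zero, the optimal length is asymptotic to $2\sqrt{D\log n/n}$. If $\tau_j=j^{-\beta-1/2}$, then
$$
I_n\sim n^{1/(2\beta+1)}\int_0^\infty\operatorname{cap}(u^{-\beta-1/2})\,du .
$$
In both cases $X_1\pm M_n/\sqrt n$ has coverage tending to one, for any $M_n\to\infty$.

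## 5 Conclusions

*The classical order is optimal.* In compact, rich, convex models with bounded likelihood ratios, Bayesian tests and remote contiguity do not improve on the rate obtained from the Hellinger distance and the modulus of the loss.

*Enlarged credible sets pay for the whole model.* Under the standing assumptions, the credible level is determined by the global entropy, and the diameter is bounded below in terms of that level. In the Gaussian case, the exact cost includes the capacity of every nuisance coordinate, although those coordinates are independent of the one of interest.

*What is not excluded.* The lower bounds concern what theorem 1.1 can establish, and posteriors themselves may converge faster (example 1.2). We have not treated priors that charge points outside the model on which the hypotheses are verified. Nor have we treated remote contiguity on a sub-$\sigma$-algebra, as used for tailfree priors in [12]. Without bounded likelihood ratios, theorem 4.2 fails (example B.4).

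## A Definitions and conventions

The $\sigma$-algebra of the sample space is countably generated, and densities are chosen jointly measurable. Probabilities of events involving $C_n$ are inner probabilities. Constants $c,C$ depend only on $\kappa$ and on any indicated subscripts. We write $k=k_n$, and $\mathscr P_s=(1-s)p_0+s\mathscr P$ once a point $p_0$ has been fixed.

By continuity and convexity, $0<\omega(\epsilon)<\infty$ for $\epsilon>0$, and
$$
\omega(s\epsilon)\ge s\,\omega(\epsilon)\qquad(0\le s\le1).\tag{A.1}
$$
All likelihood ratios lie in $[\kappa^{-2},\kappa^2]$. By Taylor expansion, $\mathrm{KL}(p,q)$ and $\|\log(p/q)\|^2$ therefore lie between $c\|p-q\|^2$ and $C\|p-q\|^2$. Likewise, for $u>1$,
$$
\int\sqrt{p^nq^n}\,d\mu^n\le e^{-cn\|p-q\|^2},\qquad\int q^up^{1-u}\,d\mu\le e^{C_u\|p-q\|^2},\tag{A.2}
$$
where the constant for $u=2$ can be taken to be $\kappa$.

For $0<\zeta<1$,
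$$
\mathrm{KL}(p',q')\le(1+\zeta)\mathrm{KL}(p,q)+C_\zeta\bigl(\|p-p'\|^2+\|q-q'\|^2\bigr).\tag{A.3}
$$
This follows from the Cauchy–Schwarz inequality applied to
$$
\mathrm{KL}(p,q')-\mathrm{KL}(p,q)\le\int\Bigl(\frac p{q'}-1\Bigr)(q-q')\,d\mu,
$$
$$
\mathrm{KL}(p',q')-\mathrm{KL}(p,q')=\mathrm{KL}(p',p)+\int(p'-p)\log\frac p{q'}\,d\mu .
$$

Under $Q'^n$, the variable $\log(q'^n/q^n)$ has mean $n\mathrm{KL}(q',q)$ and variance at most $C$ times that mean. By Chebyshev's inequality, for any event $E$,
$$
Q'^n(E)\ge\tfrac12\quad\Longrightarrow\quad Q^n(E)\ge c_\zeta\,e^{-(1+\zeta)n\mathrm{KL}(q',q)}.\tag{A.4}
$$
Jensen's and Chebyshev's inequalities give, as in lemma 8.1 of [8],
$$
P^n\bigl(m_{S(p,2\epsilon_n)}\ge\Pi(S(p,2\epsilon_n))\,e^{-Ck}p^n\bigr)\ge1-C/k.\tag{A.5}
$$
Finally, for any event $A$ and any $s>0$, Markov's inequality gives
$$
P^n(m_G>s\,p^n)\le P^n(A^c)+s^{-1}\int_GQ^n(A)\,d\Pi(q).\tag{A.6}
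$$

## B Applications and examples

**Example B.1** (Hölder densities). Let $\mathscr P$ consist of the densities on $[0,1]$ with $\frac12\le p\le2$ and $\|p-1\|_{C^\beta}\le1$. The classical entropy estimate is $\log M(\epsilon)\asymp\epsilon^{-1/\beta}$. So $\mathscr P$ is rich and $\epsilon_n\asymp n^{-\beta/(2\beta+1)}$.

For the supremum norm, $\omega(\epsilon)\asymp\epsilon^{2\beta/(2\beta+1)}$, by the usual interpolation inequality and a single bump of mean zero. For the Kolmogorov distance, $\omega(\epsilon)\asymp\epsilon$. Theorems 4.1 and 4.2 give the following orders.

| Loss | Best certifiable rate and diameter | Minimax rate |
|---|---|---|
| $L^2$ | $n^{-\beta/(2\beta+1)}$ | $n^{-\beta/(2\beta+1)}$ |
| Supremum norm | $n^{-2\beta^2/(2\beta+1)^2}$ | $(\log n/n)^{\beta/(2\beta+1)}$ |
| Kolmogorov distance | $n^{-\beta/(2\beta+1)}$ | $n^{-1/2}$ |

In closely related density models, posteriors that attain the minimax supremum-norm rate are obtained by other methods in [4, 10]. In example 1.2 one has $\log M(\epsilon)\asymp1/\epsilon$ and $\omega(\epsilon)\asymp\epsilon$. ∎

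**Example B.2** (Richness cannot be dropped from theorem 4.1). Consider Bernoulli trials with success probability $\theta\in[\frac14,\frac34]$ and loss $|\theta-\theta'|$. Here $\omega(\epsilon_n)\asymp\sqrt{\log n/n}$, which is the best certifiable diameter.

On the other hand, take the uniform prior and let $B_n$ be the interval of radius $n^{-1/2}$ around $\theta$. Then $P^n$ is contiguous to $P_n^{\Pi|B_n}$. By Hoeffding's inequality, the test that rejects when $|\bar X-\theta|>M_n/(2\sqrt n)$ makes the left side of (2) at most $Cn^{-1/2}e^{-cM_n^2}$. So $M_n/\sqrt n$ is a certifiable rate for every $M_n\to\infty$. ∎

**Example B.3** (No shrinking intervals). Let $\mathscr P$ consist of all densities on $[0,1]$ with $\frac12\le p\le2$. The densities $1+r_j/2$, with $r_j$ the Rademacher functions, show that $\epsilon_n\ge1/\sqrt2$ for all $n$. By theorem 4.2, no sequence of priors on $\mathscr P$ yields certified intervals of vanishing length, even for the binomial proportion $P[0,\frac12]$. ∎

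**Example B.4** (Unbounded likelihood ratios). Enlarge the previous model to all bounded densities on $[0,1]$, and let $d$ be the Kolmogorov distance. Then $2M_n/\sqrt n$ is a certifiable diameter for every $M_n\to\infty$.

We use densities of the kind that appear in the counterexample of [1]. Split $[0,1]$ into $N=n^3$ equal cells. For each set $s$ of $n$ cells, let $q_s$ be the uniform density on their union, and let $\Pi_n$ be uniform on the $q_s$. Let $D_n$ be the support of the posterior, and $B_n(p)$ the $d$-ball of radius $M_n/\sqrt n$ around $p$.

Fix $p$. With probability tending to one, the observations occupy a set $s$ of $n$ distinct cells, and then $D_n=\{q_s\}$. The distribution function of $q_s$ is within $1/n$ of the empirical one, so also $q_s\in B_n(p)$ with probability tending to one. On these events, for $n\ge e\|p\|_\infty$,
$$
m_{B_n(p)}(X)=\binom Nn^{-1}\Bigl(\frac Nn\Bigr)^n\ge e^{-n}\ge n^{-n}p^n(X).
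$$
Hence (1) holds for large $n$ with $b_n=\binom Nn^{-1}$ and $a_n=n^{-n}b_n$. The set $C_n$ is essentially the Kolmogorov–Smirnov band, and remote contiguity has been verified from the known coverage of that band. ∎

## C Proofs

**Proof (lemma 2.1).** Let $q_1,\dots,q_N$ be a maximal $2\epsilon_n$-separated set, so that $N\le e^k$. Put $\mathrm{KL}_j=\mathrm{KL}(p,q_j)$. By Bernstein's inequality, each of the inequalities
$$
\log(p^n/q_j^n)\ge n\mathrm{KL}_j-C\sqrt{kn\mathrm{KL}_j}-Ck
$$
fails with $P^n$-probability at most $e^{-2k}$. Let $A_p$ be the event that all of them hold. With $\zeta'=\zeta/3$, it follows that
$$
Q_j^n(A_p)\le\exp\bigl(-(1-\zeta')n\mathrm{KL}_j+C_\zeta k\bigr).
$$
Given $q$, choose $j$ with $\|q-q_j\|\le2\epsilon_n$. Hölder's inequality and (A.2) give $Q^n(A_p)\le Q_j^n(A_p)^{1-\zeta'}e^{C_\zeta k}$. By (A.3), $\mathrm{KL}_j\ge(1-\zeta')\mathrm{KL}(p,q)-C_\zeta\epsilon_n^2$. Finally, $(1-\zeta')^3\ge1-\zeta$. ∎

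**Proof (lemma 2.2).** We may take $\nu,\nu'$ to be probability measures and $\delta=\|p-p'\|>0$. Put
$$
s=(p-p')_+/p,\qquad \Delta=\int(p-p')_+\,d\mu .
$$
Independently for each $i$, keep $X_i'=X_i$ with probability $1-s(X_i)$, and otherwise draw $X_i'$ from the density $(p'-p)_+/\Delta$. This coupling is symmetric in $p$ and $p'$. Note that $Ps=\Delta$ and $Ps^2\le\kappa\delta^2$.

Let $\ell_q=\log(q/p)$ and $F=\log(m_\nu/p^n)$, and let $\nu_X$ be the posterior for the prior $\nu$. By Jensen's inequality,
$$
F(X)-F(X')\le\int\sum_i\bigl(\ell_q(X_i)-\ell_q(X_i')\bigr)\,d\nu_X(q).
$$
Put $T_q=\sum_i\ell_q(X_i)^2$. Conditioning on $X$ and then applying the Cauchy–Schwarz inequality,
$$
\begin{aligned}
E\bigl(F(X)-F(X')\bigr)_+
&\le E\int\sum_is(X_i)\Bigl(|\ell_q(X_i)|+\frac{\|\ell_q\|\,\delta}{\Delta}\Bigr)d\nu_X(q)\\
&\le(n\kappa\delta^2)^{1/2}\Bigl(E\int T_q\,d\nu_X\Bigr)^{1/2}+Cnr\delta .
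\end{aligned}
$$
Jensen's inequality also gives
$$
\int T_q\,d\nu_X\le\log\int e^{T_q}\,\frac{q^n}{p^n}(X)\,d\nu(q)-F(X),
$$
and, on taking expectations,
$$
E\int T_q\,d\nu_X\le\log\int\bigl(Qe^{\ell_q^2}\bigr)^n\,d\nu(q)+n\int\mathrm{KL}(p,q)\,d\nu(q)\le Cnr^2 .
$$
The last step uses that $\ell_q$ is bounded, so that $Qe^{\ell_q^2}\le1+Cr^2$. Thus $E(F(X)-F(X'))_+\le Cnr\delta$.

Since $\nu$ lives on $S(p',2r)$, symmetry gives $E(F'(X')-F'(X))_+\le Cnr\delta$ for $F'=\log(m_\nu/p'^n)$. The function $F-F'=\log(p'^n/p^n)$ can only increase from $X$ to $X'$. Its mean increase is
$$
n\bigl(\mathrm{KL}(p,p')+\mathrm{KL}(p',p)\bigr)\le Cn\delta^2 .
$$
Hence $E|F(X)-F(X')|\le Cnr\delta$. The same holds for $\nu'$, and the triangle inequality finishes the proof. ∎

**Proof (proposition 2.3).** Put $r=R\sqrt{L/n}$. Since $k\le L/c_0$, lemma 2.1 shows that for a large enough constant $R\ge1$,
$$
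Q^n(A_p)\le\alpha^3e^{-Kk}\quad\text{for }q\notin S(p,r).
$$
By (A.6), $m_{S(p,r)^c}\le\alpha^2e^{-Kk}p^n$ except with probability $e^{-k}+\alpha$. Combined with (4), this shows that $G=S(p,r)\setminus V(p,w)$ has posterior mass at least $1-2\alpha$ with $P^n$-probability at least $0.8$, for large $n$. The same holds for the corresponding set $G'$ under $P'^n$.

Suppose that $\eta\le1$ and $d(p,p')>2w$. Then $G$ and $G'$ are disjoint subsets of $S(p,2r)$ of positive prior mass. With probability at least $0.6$, $\log(m_G/m_{G'})$ drops from $X$ to $X'$ by at least
$$
2\log\frac{1-2\alpha}{2\alpha}\ge L .
$$
Lemma 2.2 gives $0.6L\le2CR\eta L$, which is false for small $\eta$. ∎

**Proof (lemma 3.2).** The indicator $\phi_n$ of the event $\{m_{B_n}\le\alpha_n(p^n+m)\}$ satisfies $P_n^{\Pi_n|B_n}\phi_n\le2\alpha_n/b_n=o(a_n/b_n)$. So $P^n\phi_n\to0$. This argument applies in any dominated model, and along any sequence of true parameters. ∎

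**Proof (lemma 3.3).** Suppose that every $p$ lies in a set $F_n\subset\mathscr P$ for all large $n$. Then $\mathscr P=\bigcup_N\bigcap_{n\ge N}\overline{F_n}$. By Baire's theorem, some ball lies in $\overline{F_n}$ for all large $n$.

(a) On the event of lemma 3.2 we have $m\ge\alpha_np^n$ and $\Pi_n(B_n(p)|x)>\alpha_n$. The latter implies $p\in C_n$. If also $\operatorname{diam}_dC_n\le w_n$, then $D_n\subset C_n$ is disjoint from $V(p,w_n)$. So every $p$ eventually lies in the set $F_n$ of points that satisfy (4).

It remains to see that $F_n$ is closed. Let $p_j\to p$ with $p_j\in F_n$, and pass to a subsequence that converges almost everywhere. By continuity of $d$, $V(p,w_n)\subset\liminf_jV(p_j,w_n)$. Hence almost every $x$ that lies in the event in (4) for infinitely many $p_j$ also lies in the event for $p$. Since $P_j^n\to P^n$ in total variation, Fatou's lemma gives $p\in F_n$.

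(b) The left side of (2) is at least $\int\min(m_{B_n},m_{V_n})\,d\mu^n$. Choose $0<\alpha_n=o(a_n)$ such that this integral is $o(\alpha_n)$. By lemma 3.2, every $p$ eventually lies in the set $F_n$ of points for which (5) can be satisfied with $\gamma/2$ and $w_n$ in place of $\gamma$ and $2w_n$.

Let $p_j\to p$, where $p_j\in F_n$ has the pair $(B_j,\alpha_j)$. For large $j$ we have $V(p,2w_n)\subset V(p_j,w_n)$. Also $P_j^n\to P^n$ in total variation, so $P^n(p_j^n<p^n/2)\to0$. Thus $(B_j,\alpha_j/2)$ satisfies (5) at $p$ for large $j$. ∎

**Proof (proposition 3.4).** Apply lemma 3.3(a) with $D_n=\mathscr P$, $w_n=\operatorname{diam}_d\mathscr P$ and $\alpha_n=a_n/k$. The ball contains $\mathscr P_t$ for some $t>0$, and $\mathscr P_t$ contains at least $e^k$ points at mutual distances greater than $t\epsilon_n/2$. Select $N=\lceil e^{c_1k}\rceil$ of them, and let
$$
A_j=\{p_j^n>p_i^n\text{ for all }i\ne j\}.
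$$
If $c_1>0$ is small enough, (A.2) gives $P_j^n(A_j^c)\le Ne^{-ct^2k}\le0.1$ for large $n$. The $A_j$ are disjoint, so by (4),
$$
1\ge\sum_j\int_{A_j}m\,d\mu^n\ge0.8\,N\,a_n/k .\qquad∎
$$

**Proof (upper bounds in theorems 4.1 and 4.2).** This is the argument of example 4.6 and corollary 4.13 in [12]. Let $\Pi_n$ be uniform on a maximal $2\epsilon_n$-separated set, and put $B_n(p)=S(p,2\epsilon_n)$ and $b_n=e^{-k}$. By (A.5), $m_{B_n(p)}\ge e^{-K_1k}p^n$ with probability tending to one, for a constant $K_1>0$. So (1) holds with $a_n=e^{-(K_1+1)k}$.

For $R>2$, (A.1) shows that $V_n=V(p,R\,\omega(\epsilon_n))$ lies outside $S(p,R\epsilon_n)$. By (A.2), the test $1\{m_{V_n}>m_{B_n}\}$ makes the left side of (2) at most $e^{k-c(R-2)^2k}$. This is $o(a_n)$ for large $R$.

Let $D_n(x)$ consist of the net points with posterior mass greater than $e^{-2k}a_n$. Then (3) holds. When $m\ge e^{-K_1k}p^n$, every $q\in D_n$ has $q^n\ge e^{-K_2k}p^n$, where $K_2=2K_1+3$. By (A.2),
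$$
P^n(q^n\ge e^{-K_2k}p^n)\le e^{K_2k/2-cn\|p-q\|^2}.
$$
A union bound shows that, for large $R$, $D_n\subset S(p,R\epsilon_n)$ with probability tending to one. Then $\operatorname{diam}_dC_n\le(2R+4)\,\omega(\epsilon_n)$. ∎

**Proof (lower bound in theorem 4.1).** Suppose that $w_n/\omega(\epsilon_n)\to0$ along a subsequence, and restrict attention to large $n$ in it. Put $v=2w_n$, $V(p)=V(p,v)$ and $\gamma=1/100$. Take the ball $S(p_0,\rho)$ of lemma 3.3(b), and write $B(p),\alpha(p)$ for the pair in (5). Fix $t\in(0,\frac14]$ with $\mathscr P_{3t}\subset S(p_0,\rho/2)$. By compactness, $\epsilon_n\to0$.

By (5), $m_B$ and $m_{V(p)}$ both exceed $\alpha p^n/4$ with $P^n$-probability at most $4\gamma$. So, for every $p\in S(p_0,\rho)$,
$$
P^n\bigl(m_{B(p)}>\alpha(p)\,p^n\ge4m_{V(p)}\bigr)\ge1-5\gamma.\tag{C.1}
$$
On this event $\Pi_n(V(p)|X)\le\frac14$.

Choose $u,u^*\in\mathscr P$ with $\|u-u^*\|\le\epsilon_n$ and $d(u,u^*)\ge\omega(\epsilon_n)/2$. For $f\in\mathscr P$, define two points of $\mathscr P_{2t}$:
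$$
p_f=(1-2t)p_0+tu+tf,\qquad p_f^*=(1-2t)p_0+tu^*+tf .
$$
Put $\eta=10v/(t\,\omega(\epsilon_n))$. Then $\eta\to0$ and $\eta\,d(p_f,p_f^*)\ge5v$. All $o(\cdot)$ terms below are uniform in $f$.

*Step 1: the relevant part of $B(p)$ is local and has little prior mass.* Let $p$ lie on the segment from $p_f$ to $p_f^*$, and abbreviate $B=B(p)$, $\alpha=\alpha(p)$. On the event $E=\{\Pi_n(V(p)|X)\ge\frac34\}$ we have $m_{V(p)}\ge\frac34m_B$. So (5) gives
$$
\int_BQ^n(E)\,d\Pi_n(q)\le\tfrac43\gamma\alpha\le\alpha.\tag{C.2}
$$

Let $q\in\mathscr P$ and $\lambda\in[\eta,1]$. The two points $(1-\lambda)q+\lambda\tilde p$, with $\tilde p\in\{p_f,p_f^*\}$, are at $d$-distance at least $5v$. So one of them, say $q'$, has $d(q',p)>2v$, and hence $V(q')^c\subset V(p)$. If $q'\in S(p_0,\rho)$, then (C.1) at $q'$ gives $Q'^n(E)\ge\frac12$. By (A.4) and convexity of the divergence,
$$
Q^n(E)\ge c_\zeta\exp\bigl(-(1+\zeta)\lambda\,n\,\mathrm{KL}(\tilde p,q)\bigr).\tag{C.3}
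$$

First take $\lambda=1-t$. Then $q'\in\mathscr P_{3t}$, so (C.3) holds for every $q$. Choose $\zeta$ with $(1+\zeta)^2(1-t)\le1-t/2$. Since $\|\tilde p-p\|\le\epsilon_n$, (A.3) gives
$$
Q^n(E)\ge\exp\bigl(-(1-t/2)\,n\,\mathrm{KL}(p,q)-C_tk\bigr).
$$
Compare this with lemma 2.1, applied with $t/4$ in place of $\zeta$. There is $R\ge1$, depending only on $t$ and $\kappa$, such that $Q^n(A_p)\le e^{-k}Q^n(E)$ for all $q\notin S(p,R\epsilon_n)$.

Put $B'(p)=B\cap S(p,R\epsilon_n)$. By (C.2) and (A.6), $m_{B\setminus B'(p)}\le\alpha p^n/2$ except with probability $3e^{-k}$. Together with (C.1), this gives
$$
P^n\bigl(m_{B'(p)}>\tfrac12\alpha(p)\,p^n\ge2m_{V(p)}\bigr)\ge1-6\gamma.\tag{C.4}
$$

Next take $\lambda=\eta$ and $q\in S(p,R\epsilon_n)$. Then $q'\in S(p,R\epsilon_n)\subset S(p_0,\rho)$, and (C.3) gives $Q^n(E)\ge e^{-o(k)}$. By (C.2),
$$
\Pi_n(B'(p))\le\alpha(p)\,e^{o(k)}.\tag{C.5}
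$$

*Step 2: a large local packing.* Fix an integer $j\ge1$ with $2^{j-2}>512\kappa R^2\sigma^2$. Put
$$
\delta=\epsilon_n\sigma^{-j},\qquad J=\lceil(8R\sigma^j/t)^2\rceil .
$$
Richness gives $\log M(\delta)\ge2^{j-1}\log M(\epsilon_n/\sigma)\ge2^{j-1}k$. Also, $\mathscr P$ is covered by $M(\sigma\delta)\le M(\delta)^{1/2}$ balls of radius $\sigma\delta$. So one of these balls contains a $\delta$-separated set $\mathcal F$ with
$$
\log|\mathcal F|\ge2^{j-2}k.\tag{C.6}
$$
The union of the segments $[p_f,p_f^*]$, $f\in\mathcal F$, has diameter at most $3t\epsilon_n\le\epsilon_n$. Let $U$ be the ball of radius $(R+1)\epsilon_n$ around one of its points. For every $p$ on these segments,
$$
B'(p)\subset U\subset S(p,3R\epsilon_n).
$$

*Step 3: an upper bound for $m_U$.* Let $p=p_f$ with $f\in\mathcal F$, and let $p'=p+\eta(p_f^*-p)$. Then $V(p')^c\subset V(p)$. By (C.4) at $p'$, with $P'^n$-probability at least $1-6\gamma$,
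$$
m_{U\cap V(p)}\ge m_U-m_{V(p')}\ge\tfrac12m_U>0 .
$$
By lemma 2.2, $\log(m_U/m_{U\cap V(p)})$ changes between $X'$ and $X$ by at most $3CR\eta k=o(k)$ in mean absolute value. Markov's inequality shows that $m_U\le e^{o(k)}m_{V(p)}$ with $P^n$-probability at least $1-7\gamma$. Using (C.4) at $p$,
$$
P^n\bigl(m_{B'(p)}>\tfrac12\alpha(p)\,p^n\ \text{ and }\ m_U\le\alpha(p)\,e^{o(k)}p^n\bigr)\ge1-13\gamma.\tag{C.7}
$$

*Step 4: a posterior draw has no systematic bias.* Given $X$, draw $\hat q$ from the posterior conditioned on $U$. This randomised estimator does not depend on $f\in\mathcal F$.

Let $p=p_f$, and let $g$ satisfy $\|g\|\le3JR\epsilon_n$ and $\|g\|_\infty\le J\kappa$. Put
$$
H=\{q:\langle q-p,g\rangle>\epsilon_n^2\},\qquad A=\Bigl\{\frac1n\sum_ig(X_i)\le Pg+\frac{\epsilon_n^2}2\Bigr\}.
$$
By Bernstein's inequality, $P^n(A^c)$ and $\sup_{q\in H}Q^n(A)$ are at most $e^{-c_{J,R}k}$. So by (C.5) and (A.6),
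$$
P^n\bigl(m_{B'(p)\cap H}>\tfrac14\alpha(p)\,p^n\bigr)\to0,
$$
uniformly in $g$. Combined with (C.7), this shows that with $P^n$-probability at least $\frac12$,
$$
m_{U\setminus H}\ge\tfrac14\alpha(p)\,p^n\ge e^{-o(k)}m_U .
$$
Therefore, uniformly in $f\in\mathcal F$ and in $g$,
$$
\Pr\nolimits_p\bigl(\langle\hat q-p,g\rangle\le\epsilon_n^2\bigr)\ge e^{-o(k)}.\tag{C.8}
$$

*Step 5: averaging.* We use Blackwell's approachability argument [3]. (For the underlying conflict between small bias and optimal rates, see [5].) Let $\hat q_1,\dots,\hat q_J$ be independent copies of $\hat q$, based on $J$ independent samples, and let $\bar q$ be their average.

The functions $g_i=\sum_{l<i}(\hat q_l-p)$ satisfy the bounds of step 4. Apply (C.8) successively, conditionally on the earlier draws. Since $J$ is fixed, with probability at least $e^{-o(k)}$ we have $\langle\hat q_i-p,g_i\rangle\le\epsilon_n^2$ for all $i\le J$. On this event
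$$
\|g_{J+1}\|^2\le J(9R^2+2)\epsilon_n^2,\qquad\text{so}\qquad\|\bar q-p\|\le\frac{4R\epsilon_n}{\sqrt J}\le\frac{t\delta}2 .
$$
Thus the event $E_f=\{\|\bar q-p_f\|\le t\delta/2\}$ has probability at least $e^{-o(k)}$ under $p_f$. These events are disjoint, because the $p_f$ are at mutual distances greater than $t\delta$.

Fix $f_0\in\mathcal F$. Since $\|p_f-p_{f_0}\|\le2t\sigma\delta$, the Cauchy–Schwarz inequality and (A.2), applied to the $Jn$ observations, give
$$
\Pr\nolimits_{p_f}(E_f)^2\le\Pr\nolimits_{p_{f_0}}(E_f)\,e^{4\kappa Jnt^2\sigma^2\delta^2}\le\Pr\nolimits_{p_{f_0}}(E_f)\,e^{512\kappa R^2\sigma^2k}.
$$
Summing over $f$ yields $\log|\mathcal F|\le512\kappa R^2\sigma^2k+o(k)$. This contradicts (C.6). ∎

**Proof (lower bound in theorem 4.2).** Take $\alpha_n$ and the ball from lemma 3.3(a), and choose $t\in(0,1]$ such that the ball contains $\mathscr P_t$. By proposition 3.4, $\log(1/\alpha_n)\ge c_0k$ for some $c_0>0$ and all large $n$. By proposition 2.3, any two points of $\mathscr P_t$ at distance at most $\eta\sqrt{c_0}\,\epsilon_n$ are at $d$-distance at most $2w_n$. Hence
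$$
2w_n\ge t\,\omega(\eta\sqrt{c_0}\,\epsilon_n),
$$
and (A.1) completes the proof. ∎

**Proof (proposition 4.3).** Suppose that $w_n/\omega(\epsilon_n)\to0$ along a subsequence. By (A.1), there are points $p,p'$, depending on $n$, with $\|p-p'\|=o(\epsilon_n)$ and $d(p,p')>2w_n$. By (A.5), $m\ge e^{-(K+C)k}p^n$ with $P^n$-probability tending to one, and likewise for $p'$. Coverage and the bound on the diameter now give (4) at both points, with $K+C$ in place of $K$. Proposition 2.3 therefore forces $\log(1/\alpha_n)=o(k)$ along the subsequence.

Let $B=B_n(p)$. Multiply $\Pi_n$ by $e^{-k}$ on $B$ and normalise. The resulting prior $\Pi_n'$ lies in $\mathscr G_n(K+1)$. For this prior, use $B^c$ as the credible set whenever its posterior mass is at least $1-\alpha_n$, and use $\mathscr P$ otherwise. Coverage of $p$ then means that $\Pi_n'(B|X)>\alpha_n$. In terms of the original prior, with $P^n$-probability tending to one,
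$$
m_B\ge\alpha_ne^km_{B^c}\ge e^{k/2}m_{B^c}.
$$

By lemma 2.1, (A.5) and (A.6), the posterior mass of $U=S(p,R\epsilon_n)$ tends to one under both $P^n$ and $P'^n$, for a large constant $R$. So $m_{U\cap B}\ge\frac12e^{k/2}m_{U\setminus B}$ with $P^n$-probability tending to one. By lemma 2.2, $m_{U\cap B}\ge e^{k/4}m_{U\setminus B}$ with $P'^n$-probability tending to one. (This is trivial if $U\setminus B$ has prior mass zero.)

Hence, with $P'^n$-probability tending to one, $\Pi_n(B|X')>\frac12\ge\alpha_n$, and so $p\in C_n$. But $p'\in C_n$ with probability tending to one as well, which contradicts the bound on the diameter. ∎

**Proof (theorem 4.4).** We use two known facts. The first is
$$
\tfrac12\log\bigl(1+2s^2/(\pi e)\bigr)\le\operatorname{cap}(s)\le\tfrac12\log(1+s^2),
$$
which follows from the entropy power inequality and the Gaussian capacity formula [16]. It gives $I_n\to\infty$ and, by dominated convergence, $I_n=o(n)$.

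The second is that the capacity is attained by a law $W$ on $[-s,s]$ whose output density $\bar p$ satisfies $\mathrm{KL}(N(\theta,1),\bar p)\le\operatorname{cap}(s)$ for all $|\theta|\le s$, with equality $W$-almost everywhere [17].

*Concentration of the information.* Let $\varphi$ be the standard normal density, and put $h(z)=\log\varphi(z)-\log\bar p(\theta+z)$. Then $h'(z)=\theta-\hat\theta(x)$, where $x=\theta+z$ and $\hat\theta$ is the posterior mean under $W$. By Jensen's inequality (compare [11]),
$$
(x-\hat\theta(x))^2\le2\log E\bigl[e^{(x-T)^2/2}\bigm|x\bigr]=2\log\frac{\varphi(0)}{\bar p(x)}=2h(z)+z^2 .
$$
The Gaussian Poincaré inequality now gives
$$
\operatorname{Var}h(Z_1)\le\min\bigl(4s^2,\ 4+4\operatorname{cap}(s)\bigr)\le C\operatorname{cap}(s).
$$

Write $\theta=(t,\xi)$ and $X=(Y,Z)$, separating the first coordinate, and let $Q_\xi$ be the law of $Z$. Let $W_n$ be the product over $j\ge2$ of the optimal laws, rescaled to $[-\tau_j,\tau_j]$. Put $\bar Q=\int Q_\xi\,dW_n$ and $q_\xi=dQ_\xi/d\bar Q$. Under $Q_\xi$, the variable $\log q_\xi(Z)$ has variance at most $CI_n$. Its mean is at most
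$$
I_n'=\sum_{j\ge2}\operatorname{cap}(\sqrt n\,\tau_j)=I_n-\tfrac12\log n+O(1),
$$
with equality for $W_n$-almost all $\xi$. We take densities with respect to the product of Lebesgue measure and $\bar Q$. Thus $p_\theta(y,z)=\sqrt n\,\varphi(\sqrt n(y-t))\,q_\xi(z)$.

*Upper bound.* Let $\Pi_n$ be the product of the uniform law on $[-\tau_1,\tau_1]$ and $W_n$. Put
$$
B_n(\theta)=\{\theta':|\theta_1'-t|\le n^{-1/2}\},\qquad b_n=(2\tau_1\sqrt n)^{-1}.
$$
With probability tending to one uniformly in $\theta$, the density of $P_n^{\Pi_n|B_n(\theta)}$ is at least $e^{-I_n'-\zeta I_n}p_\theta$. So (1) holds along every sequence, with
$$
a_n=b_ne^{-I_n'-\zeta I_n}=e^{-(1+\zeta)I_n+O(1)} .
$$
The posterior for $\theta_1$ is a truncated normal law. Let $D_n$ restrict $\theta_1$ to within $\sqrt{2(1+2\zeta)I_n/n}$ of its mode. The omitted posterior mass is at most $3e^{-(1+2\zeta)I_n}=o(a_n)$, for all data and large $n$. The enlargement adds $2n^{-1/2}$ to the diameter. Since $\zeta$ is arbitrary, the upper bound follows.

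*Lower bound.* We compute the length by counting covered parameter values, following Pratt [15]. Fix $\zeta\in(0,\frac12)$, and put $r=\sqrt{2(1-2\zeta)I_n/n}$. Then $r\to0$ and $\sqrt n\,r\to\infty$. Let $0<\alpha_n=o(a_n)$ bound the supremum in (3).

The function $z\mapsto\int m(y,z)\,dy$ has mean one under $\bar Q$. We may therefore fix $\xi=\xi_n$ such that its mean under $Q_\xi$ is at most one, while $Q_\xi\log q_\xi=I_n'$. In particular,
$$
Q_\xi\,\mathrm{Leb}\{y:m(y,Z)>e^{\zeta I_n}\}\le e^{-\zeta I_n}.\tag{C.9}
$$

Write $B_t=B_n(t,\xi)$. Under $\theta=(t,\xi)$ we have $\log p_\theta(X)=I_n+O_P(\sqrt{I_n})$. So by lemma 3.2, with $Q_\xi$-probability tending to one uniformly in $t$, the value $z$ admits a point $y_0$ with
$$
|y_0-t|\le r,\qquad m_{B_t}(y_0,z)>\alpha_ne^{(1-\zeta)I_n}.
$$
Let $y_0+s$ be the posterior mean of $\theta_1$ given $(y_0,z)$ and $B_t$. By Jensen's inequality, for all real $u$,
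$$
m_{B_t}(y_0+u,z)\ge m_{B_t}(y_0,z)\exp\bigl(nus-nu^2/2\bigr).
$$
The set $\{u:u^2-2us\le r^2\}$ contains an interval of length $2r$ inside $[-2r,2r]$. One may take $[s-r,s+r]$ if $|s|\le r$, and otherwise $[0,2r]$ or $[-2r,0]$, according to the sign of $s$. So $m_{B_t}(y,z)>\alpha_ne^{\zeta I_n}$ for all $y$ in an interval of length $2r$ inside $[t-3r,t+3r]$.

Let $\mathcal T$ be a maximal grid of mesh $\zeta r$ in $[-\tau_1+3r,\tau_1-3r]$, and put
$$
N(y,z)=\#\bigl\{t\in\mathcal T:|t-y|\le3r,\ m_{B_t}(y,z)>\alpha_nm(y,z)\bigr\}.
$$
Then $N\le1+6/\zeta$ and $|\mathcal T|\sim2\tau_1/(\zeta r)$. The previous paragraph and (C.9) give
$$
\frac1{2\tau_1}\int_{-\tau_1}^{\tau_1}Q_\xi N(y,Z)\,dy\ge\frac2\zeta-o(1).
$$

Every $t$ counted by $N$ has $(t,\xi)\in C_n(y,z)$. Hence $N\le1+w_n/(\zeta r)$ with probability tending to one, uniformly over true parameters. When $\theta_1$ is uniform on $[-\tau_1,\tau_1]$, the law of $Y$ is within $o(1)$ of that uniform law in total variation. Since $N$ is bounded, the left side of the last display is at most $1+w_n/(\zeta r)+o(1)$.

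Therefore $w_n\ge(2-\zeta-o(1))\,r$. Letting $\zeta\downarrow0$ completes the proof. ∎
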